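# Minimum-Seeking Properties of Analog Neural Networks for Every Small Bias Vector

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the gradient-type analog neural network used to minimize a multilinear function over $\{0,1\}^n$. Vidyasagar proved that it finds a local minimum for almost all small bias vectors, once the gain exceeds an unspecified threshold that depends on the bias. Here the limiting behavior is described with no exceptional set of biases. For analytic sigmoids with light tails, such as the logistic function, we prove the following. Above a gain threshold that is independent of the bias, for every sufficiently small bias (zero included) and almost every initial condition, each neuron ends near zero, near one, or near the output it would have if it were disconnected. A local minimum is therefore found once each bias component exceeds, in magnitude, a constant divided by the gain. Some condition of this kind is shown to be necessary. For logistic neurons with unit time constants and independent bias components of bounded density, we also bound the probability of failure explicitly in terms of the gain. Examples with uniformly distributed bias attain the bound up to an absolute constant.**

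## I. Introduction

Hopfield [6] showed that a symmetric network of neurons with graded responses decreases an energy function, which at high gain is close to a quadratic objective function. The high-gain equilibria of such networks were analyzed in [13]. In [14], Vidyasagar passed from quadratic functions to an arbitrary multilinear polynomial $E$, by means of the network

$$\dot u_i=-\frac{u_i}{\alpha_i}-\frac{\partial E}{\partial x_i}(\boldsymbol x)+b_i,\qquad x_i=g_i(\lambda u_i),\qquad i=1,\dots,n. \tag{1.1}$$

Here $\alpha_i>0$ is a time constant, $g_i$ is a sigmoid, $\lambda$ is the gain, and $\boldsymbol b$ is the bias vector. His main result [14, Theorem 3.2] concerns a prescribed sequence of gains tending to infinity. If $\boldsymbol b$ is small and avoids a set of measure zero, then, far enough along the sequence, typical trajectories end near a local minimum of $E$ over $\{0,1\}^n$.

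That theorem leaves three questions unanswered. First, its exceptional set comes from Sard's theorem and depends on the sequence, so it certifies no particular bias. Second, it says nothing about the exceptional biases, among which $\boldsymbol b=\boldsymbol 0$ may lie. Third, it does not say how the required gain depends on $\boldsymbol b$ or on $n$.

Later work has treated related systems. Atencia, Joya, and Sandoval [2] showed that hyperbolic interior equilibria are unstable in a variant of the higher-order network. Kleinberg, Piliouras, and Tardos [7] showed that replicator dynamics in congestion games select "weakly stable" equilibria, which are pure in generic games. Mehta, Panageas, and Piliouras [9] obtained pure limits in two-player coordination games under an explicit condition that excludes ties. Swenson and Poor [11] proved that stable logit equilibria are nearly pure at low noise in almost all two-action potential games. These results do not locate the nonbinary limits of (1.1) in degenerate cases.

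Our aim is to answer all three questions. The central quantity is the *resting output*

$$r_i=g_i(\alpha_i\lambda b_i), \tag{1.2}$$

to which neuron $i$ would converge if the term $\partial E/\partial x_i$ were deleted. For small biases and light-tailed sigmoids, we show that an unsaturated neuron at a stable equilibrium receives a total input of only $o(1/\lambda)$ from the other neurons. Its output must then be close to $r_i$. The equilibria need not be hyperbolic, or even isolated.

Section II collects the tools. Section III states and proves the main results, including an explicit bound on the gain for random biases. Section IV gives examples showing that the hypotheses and bounds cannot be substantially improved. Section V draws a consequence for potential games, and Section VI concludes. The Appendix disposes of a conjecture made in [14].

We use the following notation. The norm $\|\cdot\|$ is the maximum norm, and

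$$F_i=\frac{\partial E}{\partial x_i},\qquad H_{ij}=\frac{\partial^2E}{\partial x_i\partial x_j},\qquad E_{\boldsymbol b}(\boldsymbol x)=E(\boldsymbol x)-\boldsymbol b^t\boldsymbol x .$$

Throughout, $E$ is multilinear, so $H_{ii}=0$. A corner $\boldsymbol e\in\{0,1\}^n$ is a *local minimum* if no change of a single bit lowers the function, and a *strict* local minimum if every such change raises it. Changing bit $i$ changes $E$ by $(1-2e_i)F_i(\boldsymbol e)$.

## II. Some General Results

Two assumptions on the sigmoids are used.

**A)** Each $g_i:\mathbb R\to(0,1)$ is continuously differentiable with $g_i'>0$, has limits $0$ and $1$ at $-\infty$ and $+\infty$, and satisfies $vg_i'(v)\to0$ as $|v|\to\infty$.

**B)** For each $i$, $\;[g_i(v)(1-g_i(v))]^2/g_i'(v)\to0$ as $|v|\to\infty$.

Assumption A) is that of [14], with the positivity of $g_i'$, which is used there, made explicit. It is in force throughout. Assumption B) is a light-tail condition, and is mentioned wherever it is needed. The logistic function $g(v)=1/(1+\exp(-v))$ satisfies both, since $g'=g(1-g)$.

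Put $\sigma_i=g_i'(\lambda u_i)$, $\boldsymbol\Sigma=\mathrm{Diag}\{\sigma_i\}$, and $\boldsymbol A=\mathrm{Diag}\{\alpha_i\}$. The Jacobian of (1.1) is $-\boldsymbol A^{-1}-\lambda\boldsymbol H\boldsymbol\Sigma$. It is similar to $-\boldsymbol Q$, where $\boldsymbol Q$ is the symmetric matrix

$$\boldsymbol Q=\boldsymbol A^{-1}+\lambda\boldsymbol\Sigma^{1/2}\boldsymbol H\boldsymbol\Sigma^{1/2}. \tag{2.1}$$

*Definition 2.1:* An equilibrium is *spectrally stable* if $\boldsymbol Q$ is positive semidefinite there. The network is *convergent* if every trajectory tends to an equilibrium.

An equilibrium at which $\boldsymbol Q$ is positive definite is exponentially stable. The first proposition assembles known facts; for the use of analyticity in neural networks, see [4].

*Proposition 2.1:*

1) The network is convergent if the $g_i$ are real analytic, or if it has finitely many equilibria.
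2) If the network is convergent, then the initial conditions whose limit is not spectrally stable form a set of measure zero. This set is closed if every spectrally stable equilibrium is exponentially stable.

*Proof:* The right side of (1.1) is $-\boldsymbol A^{-1}\boldsymbol u$ plus a bounded term. Hence the flow is complete and forward trajectories are bounded. The function

$$V(\boldsymbol u)=E_{\boldsymbol b}(\boldsymbol x)+\sum_i\frac{\lambda}{\alpha_i}\int_0^{u_i}s\,g_i'(\lambda s)\,ds$$

satisfies $\nabla V=-\lambda\boldsymbol\Sigma\dot{\boldsymbol u}$, so $\dot V=-\lambda\sum_i\sigma_i\dot u_i^2$ vanishes only at equilibria. If there are finitely many equilibria, LaSalle's principle gives convergence.

Along a bounded trajectory the $\sigma_i$ lie between positive constants, so $\dot V\le-c\|\nabla V\|\|\dot{\boldsymbol u}\|$ for some $c>0$. When $V$ is analytic, a bounded curve that satisfies this inequality, and on which $\dot V=0$ implies $\dot{\boldsymbol u}=\boldsymbol 0$, converges [1, Theorem 2.2]. This proves 1).

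For a $C^1$ map with everywhere nonsingular derivative, the points whose orbits converge to a fixed point having an eigenvalue of modulus greater than one form a set of measure zero [8, Theorem 2]. Apply this to the time-one map of (1.1). The last assertion holds because the basin of an exponentially stable equilibrium is open. ∎

*Proposition 2.2:* At a spectrally stable equilibrium,

$$\lambda\,|H_{ij}(\boldsymbol x)|\sqrt{\alpha_i\alpha_j\sigma_i\sigma_j}\le1\qquad\text{for all } i,j. \tag{2.2}$$

*Proof:* Since $H_{ii}=0$, the diagonal entries of $\boldsymbol Q$ are $1/\alpha_i$. For $i\ne j$, (2.2) says that a $2\times2$ principal minor of $\boldsymbol Q$ is nonnegative. ∎

The next inequality is a coordinatewise form of the Bochnak–Łojasiewicz inequality [3]. In the complex analytic setting it goes back to Teissier [12]. We include the short proof.

*Proposition 2.3:* Let $F$ be a real polynomial and let $\boldsymbol p\in\mathbb R^n$. There is a constant $K$ such that, for all $\boldsymbol x$ near $\boldsymbol p$,

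$$|F(\boldsymbol x)-F(\boldsymbol p)|\le K\sum_j|x_j-p_j|\,|\partial_jF(\boldsymbol x)|. \tag{2.3}$$

*Proof:* Otherwise $(\boldsymbol p,0)$ lies in the closure of the set of pairs $(\boldsymbol x,s)$ satisfying

$$s^2[F(\boldsymbol x)-F(\boldsymbol p)]^2>\sum_j(x_j-p_j)^2[\partial_jF(\boldsymbol x)]^2. \tag{2.4}$$

By the curve selection lemma [10, Lemma 3.1], a point in the closure of a set defined by strict polynomial inequalities is the initial point of an analytic curve that lies in the set for all small $t>0$. Let $(\boldsymbol x(t),s(t))$ be such a curve, and put $\psi(t)=F(\boldsymbol x(t))-F(\boldsymbol p)$.

The function $\psi$ is analytic, vanishes at $0$, and is not identically zero. Hence $t\psi'/\psi$ tends to its order of vanishing, which is at least one. For the same reason, $|tx_j'(t)|\le K'|x_j(t)-p_j|$ for some $K'$, all $j$, and small $t$. The chain rule and (2.4) now give $|t\psi'|\le nK'|s||\psi|$. This is impossible, since $s(t)\to0$. ∎

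*Definition 2.2:* For $\boldsymbol p\in[0,1]^n$ let $S(\boldsymbol p)=\{i:0<p_i<1\}$. The point $\boldsymbol p$ is *flat* if $H_{ij}(\boldsymbol p)=0$ for all $i,j\in S(\boldsymbol p)$. The set of *critical inputs* of neuron $i$ is

$$C_i=\{F_i(\boldsymbol p):\boldsymbol p\text{ is flat and } i\in S(\boldsymbol p)\}.$$

Flatness is the second-order condition in the definition of weak stability in [7]. The sets $C_i$ depend only on $E$.

*Proposition 2.4:* The set $C_i$ is finite and contains $F_i(\boldsymbol e)$ for every corner $\boldsymbol e$. If $E$ has rational coefficients, then $C_i$ consists of algebraic numbers.

*Proof:* Replacing $e_i$ by $1/2$ gives a flat point and does not change $F_i$. Thus $F_i(\boldsymbol e)\in C_i$.

Suppose $C_i$ is infinite. Choose flat points $\boldsymbol p^k$, with $i\in S(\boldsymbol p^k)$, at which $F_i$ takes distinct values. We may assume that they lie in one open face of the cube and converge to some $\boldsymbol p$. For each $j$, either $j\in S(\boldsymbol p^k)$ and $\partial_jF_i(\boldsymbol p^k)=0$, or else $p^k_j=p_j$. By (2.3), $F_i(\boldsymbol p^k)=F_i(\boldsymbol p)$ for all large $k$, a contradiction.

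In the rational case, Tarski's quantifier elimination describes $C_i$ by the signs of finitely many rational polynomials in one variable. These signs are constant near a transcendental number, so such a number cannot belong to the finite set $C_i$. ∎

## III. Main Results

The following constants depend only on $E$:

$$\gamma=\min\big(\{1\}\cup\{|F_i(\boldsymbol e)|:\ 1\le i\le n,\ \boldsymbol e\in\{0,1\}^n,\ F_i(\boldsymbol e)\ne0\}\big),$$

$$\epsilon=\tfrac12\min\big(\{1\}\cup\{|c|:\ c\in C_1\cup\dots\cup C_n,\ c\ne0\}\big),$$

$$M=1+\max_i\max_{\boldsymbol x\in[0,1]^n}\sum_j|H_{ij}(\boldsymbol x)|,\qquad \eta_0=\frac{\gamma}{8M}.$$

By Proposition 2.4, $0<\epsilon\le\gamma/2$. If $E$ is integer-valued on the corners, then $\gamma=1$.

**Theorem 3.1:** Suppose the $g_i$ are analytic and satisfy A) and B). For each $\eta\in(0,\eta_0]$ there is a number $\lambda_0$ with the following property. For every $\lambda\ge\lambda_0$, every $\boldsymbol b$ with $\|\boldsymbol b\|\le\epsilon$, and all initial conditions outside a set of measure zero, $\boldsymbol x(t)$ converges to a point $\boldsymbol x^*$ such that:

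1) Each $x_i^*$ is within $\eta$ of $0$, of $1$, or of the resting output $r_i$.
2) If each $r_i$ is within $\eta$ of $0$ or $1$, then $\|\boldsymbol x^*-\boldsymbol e\|\le2\eta$ for some local minimum $\boldsymbol e$ of $E$ over $\{0,1\}^n$.

When the bias is fixed and avoids the critical inputs, Assumption B) is not needed and more can be said.

**Theorem 3.2:** Suppose A) holds and $b_i\notin C_i$ for every $i$. Put $\delta=\min_i\operatorname{dist}(b_i,C_i)$. There is a number $\lambda_1$ such that the following holds for every $\lambda\ge\lambda_1$ at which the network is convergent. For all initial conditions outside a closed set of measure zero, the state tends to an exponentially stable equilibrium $\boldsymbol x^*$ with

$$|x_i^*-e_i|\le\max\{g_i(-\lambda\alpha_i\delta/2),\ 1-g_i(\lambda\alpha_i\delta/2)\}\qquad\text{for all } i, \tag{3.1}$$

where $\boldsymbol e$ is a strict local minimum of $E_{\boldsymbol b}$. If $\|\boldsymbol b\|\le\gamma$, then $\boldsymbol e$ is a local minimum of $E$. Under B), the right side of (3.1) is $o(1/\lambda)$.

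At the opposite extreme is the unbiased network.

**Corollary 3.3:** Suppose the $g_i$ are analytic and satisfy A) and B). Let $\boldsymbol b=\boldsymbol 0$ and $\eta>0$. For all large $\lambda$, the limit of almost every trajectory is within $\eta$ of a flat point

$$\boldsymbol p\in\prod_i\{0,\ g_i(0),\ 1\}$$

at which no change of one coordinate within $[0,1]$ lowers $E$. If each $g_i(0)$ is within $\eta_0$ of $0$ or $1$, then rounding the limit gives a local minimum of $E$.

The last theorem gives an explicit gain when the bias is drawn at random.

**Theorem 3.4:** Suppose the $g_i$ are logistic, $\alpha_i=1$, and $\lambda\ge1$. Suppose each $F_i$ depends on at most $D$ variables and $|F_i|\le L$ on the cube, where $D,L\ge1$. Let the $b_i$ be independent, with densities bounded by $\phi$. Then the following holds except on an event of probability at most

$$\frac{48\,n\,2^D\phi\,\ln(3\lambda LD^2)}{\lambda}. \tag{3.2}$$

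For all initial conditions outside a closed set of measure zero, $\boldsymbol x(t)$ converges to a point within $1/(4\lambda^2)$ of a strict local minimum of $E_{\boldsymbol b}$. This corner is a local minimum of $E$ if $\|\boldsymbol b\|\le\gamma$.

*Remarks:*

1) Theorem 3.2 applies whenever $0<|b_i|\le\epsilon$ for all $i$. For analytic sigmoids, the exceptional set of [14] is thus reduced to the coordinate hyperplanes, and all large gains are allowed. Under B), Theorem 3.1 describes what happens on and near those hyperplanes.

2) For general sigmoids and a given sequence of gains, almost every bias gives finitely many equilibria at each gain [14, Proposition 2.2]. The network is then convergent, so Theorem 3.2 contains the main theorem of [14]. The one qualification is that the error rate $o(1/\lambda)$ stated there requires a tail condition; see Example 4.2.

3) For logistic neurons, the hypothesis in part 2) of Theorem 3.1 holds as soon as $|b_i|\ge\ln(1/\eta)/(\alpha_i\lambda)$ for all $i$. The bias may therefore vanish like $1/\lambda$. With zero bias, almost every trajectory ends near $\{0,\tfrac12,1\}^n$ at high gain.

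4) An integer-valued $E$ has integer coefficients. By Proposition 2.4, the single choice $b_1=\dots=b_n=1/\pi$ satisfies the conditions on the bias in Theorem 3.2 for every such $E$, in every dimension.

5) Let $E$ be integer-valued and let $\boldsymbol b$ be uniform on $[-1,1]^n$. In the setting of Theorem 3.4, a gain of order $(n2^D/\beta)\ln(n2^DL/\beta)$ gives failure probability at most $\beta$. For fixed $D$, $L$, and $\beta$, this is $O(n\ln n)$.

The first three results rest on the following description of the cluster points of spectrally stable equilibria. The bias is allowed to vary with the gain.

*Proposition 3.5:* Let $\lambda_k\to\infty$ and $\boldsymbol b^k\to\boldsymbol b$. Let $\boldsymbol x^k$ be the output at a spectrally stable equilibrium for $(\lambda_k,\boldsymbol b^k)$, and suppose $\boldsymbol x^k\to\boldsymbol p$.

1) The point $\boldsymbol p$ is flat. If $i\in S(\boldsymbol p)$, then $F_i(\boldsymbol p)=b_i$, and hence $b_i\in C_i$. If $i\notin S(\boldsymbol p)$, then $(1-2p_i)[F_i(\boldsymbol p)-b_i]\ge0$.
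2) If B) holds, then for each $i\in S(\boldsymbol p)$,

$$\lambda_k[F_i(\boldsymbol x^k)-b_i]\to0,\qquad x_i^k-g_i\big(\alpha_i\lambda_k(b_i^k-b_i)\big)\to0. \tag{3.3}$$

*Proof:* The equilibrium equations read

$$v_i^k:=g_i^{-1}(x_i^k)=\alpha_i\lambda_k[b_i^k-F_i(\boldsymbol x^k)]. \tag{3.4}$$

If $i\in S(\boldsymbol p)$, then $v_i^k$ has a finite limit. Hence $F_i(\boldsymbol p)=b_i$, and $\sigma_i^k=g_i'(v_i^k)$ has a positive limit. Letting $k\to\infty$ in (2.2) shows that $\boldsymbol p$ is flat. If $p_i=0$ or $1$, then $v_i^k$ tends to $-\infty$ or $+\infty$ respectively, and (3.4) gives the stated sign. This proves 1).

Now assume B). We claim that

$$\frac{|x_j^k-p_j|}{\sqrt{\sigma_j^k}}\to0\qquad\text{for every } j. \tag{3.5}$$

For $j\in S(\boldsymbol p)$, the numerator tends to zero and the denominator has a positive limit. For $j\notin S(\boldsymbol p)$, we have $|v_j^k|\to\infty$ and eventually $|x_j^k-p_j|\le2x_j^k(1-x_j^k)$, so (3.5) follows from B).

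Fix $i\in S(\boldsymbol p)$. Apply (2.3) to $F_i$, and then use (2.2). For large $k$,

$$\lambda_k|F_i(\boldsymbol x^k)-F_i(\boldsymbol p)|\le K\sum_j|x_j^k-p_j|\,\lambda_k|H_{ij}(\boldsymbol x^k)|\le\frac{K}{\sqrt{\alpha_i\sigma_i^k}}\sum_j\frac{|x_j^k-p_j|}{\sqrt{\alpha_j\sigma_j^k}}.$$

The right side tends to zero by (3.5), which proves the first limit in (3.3). By (3.4), $v_i^k-\alpha_i\lambda_k(b_i^k-b_i)\to0$. Since $v_i^k$ converges, the second limit follows. ∎

By Proposition 2.1, it suffices in the proofs below to establish the stated properties for all spectrally stable equilibria.

*Proof of Theorem 3.1:* Suppose 1) fails for spectrally stable equilibria at arbitrarily large gains. Then there are an index $i$ and sequences as in Proposition 3.5, with $\|\boldsymbol b^k\|\le\epsilon$, such that $x_i^k$ is farther than $\eta$ from each of $0$, $1$, and $g_i(\alpha_i\lambda_kb_i^k)$. It follows that $i\in S(\boldsymbol p)$, so $b_i\in C_i$. Since $|b_i|\le\epsilon$, we must have $b_i=0$. Now (3.3) gives $x_i^k-g_i(\alpha_i\lambda_kb_i^k)\to0$, a contradiction. Thus 1) holds above some $\lambda_0$.

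Increase $\lambda_0$ so that $g_i(-\lambda_0\alpha_i\gamma/4)<1/2<g_i(\lambda_0\alpha_i\gamma/4)$ for all $i$. Under the hypothesis of 2), part 1) provides a corner $\boldsymbol e$ with $\|\boldsymbol x^*-\boldsymbol e\|\le2\eta\le1/4$. Consequently

$$|F_i(\boldsymbol x^*)-F_i(\boldsymbol e)|\le2\eta M\le\gamma/4.$$

Suppose $e_i=0$ and $F_i(\boldsymbol e)<0$. Then $F_i(\boldsymbol e)\le-\gamma$, and

$$b_i-F_i(\boldsymbol x^*)\ge\gamma-\gamma/2-\gamma/4=\gamma/4.$$

The equilibrium equation gives $x_i^*>1/2$, contrary to $x_i^*\le1/4$. The case $e_i=1$, $F_i(\boldsymbol e)>0$ is excluded in the same way. Hence $\boldsymbol e$ is a local minimum. ∎

*Proof of Theorem 3.2:* Apply part 1) of Proposition 3.5 with $\boldsymbol b^k=\boldsymbol b$. Since $b_i\notin C_i$ for all $i$, each cluster point is a corner $\boldsymbol e$. Since $F_i(\boldsymbol e)\in C_i$, this corner satisfies

$$(1-2e_i)[F_i(\boldsymbol e)-b_i]\ge\delta\qquad\text{for all } i, \tag{3.6}$$

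so it is a strict local minimum of $E_{\boldsymbol b}$. By compactness, for large $\lambda$ every spectrally stable equilibrium is within $\delta/(2M)$ of such a corner. Then $u_i=\alpha_i[b_i-F_i(\boldsymbol x^*)]$ has the sign of $2e_i-1$ and modulus at least $\alpha_i\delta/2$. This proves (3.1).

By A), $\lambda\sigma_i\to0$ uniformly over these equilibria. Hence $\boldsymbol Q\to\boldsymbol A^{-1}$, and they are exponentially stable for large $\lambda$.

If $\|\boldsymbol b\|\le\gamma$, then any strict local minimum $\boldsymbol e$ of $E_{\boldsymbol b}$ satisfies $(1-2e_i)F_i(\boldsymbol e)>-\gamma$. By the definition of $\gamma$ this quantity is nonnegative, so $\boldsymbol e$ is a local minimum of $E$.

Finally, under B) the derivative of $1/(1-g_i(v))$ tends to infinity as $v\to+\infty$. Therefore $1-g_i(v)=o(1/v)$, and similarly $g_i(-v)=o(1/v)$. ∎

*Proof of Corollary 3.3:* With $\boldsymbol b^k=\boldsymbol 0$, Proposition 3.5 shows that every cluster point $\boldsymbol p$ is flat and has $p_i=g_i(0)$ for $i\in S(\boldsymbol p)$. Since $E$ is affine in each coordinate, the conditions on $F_i(\boldsymbol p)$ show that no change of one coordinate lowers $E$. Compactness gives the first assertion. The second is part 2) of Theorem 3.1 with $\eta=\eta_0$. ∎

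*Proof of Theorem 3.4:* We cover the unfavorable biases by finitely many boxes and add up their probabilities.

*Step 1: Angular coordinates.* Use Fisher's transformation $x_j=\sin^2(\theta_j/2)$, with $\theta_j\in(0,\pi)$. Then $dx_j/d\theta_j=\sqrt{\sigma_j}=\tfrac12\sin\theta_j$, and $\lambda u_j=v(\theta_j)$, where

$$v(\theta)=2\ln\tan(\theta/2),\qquad v'(\theta)=2/\sin\theta.$$

With $f_i(\boldsymbol\theta)=F_i(\boldsymbol x)$, the equilibrium equations become

$$b_i=v(\theta_i)/\lambda+f_i(\boldsymbol\theta). \tag{3.7}$$

By multilinearity, the first partial derivatives of $F_i$ are bounded by $2L$, the mixed second derivatives are bounded by $4L$, and the unmixed second derivatives vanish. Hence

$$|\partial_jf_i|\le L\sin\theta_j,\qquad|\partial_j\partial_lf_i|\le L\qquad\text{for all } j,l. \tag{3.8}$$

At a spectrally stable equilibrium, (2.2) also gives

$$|\partial_jf_i|\le v'(\theta_i)/\lambda. \tag{3.9}$$

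*Step 2: A partition.* Let $N=\lceil\pi\lambda LD^2\rceil$ and $h=\pi/N$, so that $h\le\pi/4$ and $LD^2h\le1/\lambda$. Divide $[0,\pi]$ into $N$ intervals of length $h$. Call the first and last *outer* and the others *inner*. Call neuron $i$ *soft* if $\theta_i\in[h,\pi-h]$.

For an inner interval $I$, let $w(I)$ be the length of $v(I)$. On such an interval the sine varies by a factor of at most two. Therefore

$$hv'(\theta)\le2w(I)\quad(\theta\in I),\qquad 2h\le w(I). \tag{3.10}$$

Moreover, with $\ell=\ln(3\lambda LD^2)$,

$$\sum_{I\text{ inner}}w(I)=4\ln\cot(h/2)\le4\ln(2N/\pi)\le4\ell. \tag{3.11}$$

*Step 3: The biases belonging to one pattern.* A *pattern* consists of a set $S$ of $k\ge1$ neurons, an inner interval $I_i$ for each $i\in S$, and an outer interval for each $j\notin S$ on which some $F_i$ with $i\in S$ depends. There are at most $Dk$ such indices $j$. An equilibrium *matches* the pattern if $S$ is its set of soft neurons and its angles lie in the assigned intervals.

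Let $\boldsymbol\theta$ and $\boldsymbol\theta'$ be spectrally stable equilibria, for biases $\boldsymbol b$ and $\boldsymbol b'$, that match the same pattern. Fix $i\in S$ and put $w=w(I_i)$. The two points differ by at most $h$ in each variable on which $f_i$ depends. Expand $f_i$ about $\boldsymbol\theta$, using (3.9) for the at most $k-1$ soft variables and (3.8) for the other variables and the remainder. By (3.10),

$$|f_i(\boldsymbol\theta')-f_i(\boldsymbol\theta)|\le(k-1)\frac{2w}{\lambda}+LDh^2+\tfrac12LD^2h^2\le(2k-1)\frac w\lambda .$$

Then (3.7) gives $|b_i'-b_i|\le2kw/\lambda$.

Thus, among all biases that admit a spectrally stable equilibrium matching the pattern, each $b_i$ with $i\in S$ is confined to an interval of length $2kw(I_i)/\lambda$. The resulting box has probability at most $\prod_{i\in S}2k\phi\,w(I_i)/\lambda$.

*Step 4: Summation.* By (3.11) and the bound $\binom nk\le(3n/k)^k$, the union of these boxes has probability at most

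$$\sum_{k=1}^n\binom nk2^{Dk}\Big(\frac{8k\phi\ell}{\lambda}\Big)^k\le\sum_{k\ge1}q^k,\qquad q=\frac{24\,n2^D\phi\ell}{\lambda}.$$

If $q\le1/2$, this is at most $2q$, which is (3.2). If $q>1/2$, there is nothing to prove.

*Step 5: The remaining biases.* Outside the boxes, no spectrally stable equilibrium has a soft neuron. Each one is therefore within $h^2/4\le1/(4\lambda^2)$ of a corner $\boldsymbol e$. It satisfies

$$|F_i(\boldsymbol x)-F_i(\boldsymbol e)|\le\frac{LDh^2}{2}<\frac1\lambda,\qquad(2e_i-1)u_i\ge\frac{2\ln\cot(\pi/8)}{\lambda}>\frac1\lambda .$$

Since $u_i=b_i-F_i(\boldsymbol x)$, the number $b_i-F_i(\boldsymbol e)$ has the sign of $2e_i-1$. So $\boldsymbol e$ is a strict local minimum of $E_{\boldsymbol b}$. As before, it is a local minimum of $E$ when $\|\boldsymbol b\|\le\gamma$.

Finally, $\boldsymbol Q$ has unit diagonal, and the absolute values of the off-diagonal entries in each row sum to at most $\lambda\cdot2LD\cdot h^2/4\le h/2<1$. The equilibrium is thus exponentially stable, and Proposition 2.1 completes the proof. ∎

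## IV. Necessity of the Hypotheses

In this section $\alpha_i=1$, and all sigmoids are logistic except in Example 4.2. We write $u_y$ for the voltage of the neuron with output $y$. We repeatedly use the fact that an open box is forward invariant if the vector field points strictly inward on each of its closed faces.

*Example 4.1:* The condition on the resting outputs in Theorem 3.1 cannot be dropped. For an integer $N\ge3$, let

$$E(x,y,z)=y(Nx-1)+z(N-1-Nx).$$

Let every bias component equal $\beta/\lambda$, where $1/N<g(\beta)<1-1/N$. For sufficiently small $\rho,\kappa>0$, both $Nx-1$ and $N-1-Nx$ are at least $3\kappa$ when $|\lambda u_x-\beta|\le\rho$. Consider the box

$$|\lambda u_x-\beta|<\rho,\qquad u_y<-\kappa,\qquad u_z<-\kappa.$$

It is forward invariant as soon as $|\beta|/\lambda<\kappa$ and $\lambda N\exp(-\lambda\kappa)<\rho$. An open set of trajectories therefore stays near $(g(\beta),0,0)$. But neither $(0,0,0)$ nor $(1,0,0)$ is a local minimum.

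Thus a bias that is too small relative to $1/\lambda$ can fail even when all its components are nonzero. Here $\eta_0=1/(16N+8)$, so the general formula for $\eta_0$ cannot be enlarged by more than a constant factor.

*Example 4.2:* Assumption B) cannot be dropped from Theorem 3.1. The analytic sigmoid $g(v)=\frac12+\frac1\pi\arctan v$ satisfies A), but the ratio in B) tends to $1/\pi$. Take $E=y(1+x)$ and $\boldsymbol b=\boldsymbol 0$. Every equilibrium satisfies

$$y=g(-\lambda(1+x)),\qquad x=g(-\lambda y).$$

Since $g(-v)\sim1/(\pi v)$, all cluster values of $x$ lie in the interval $[g(-1/\pi),\,g(-1/(2\pi))]$. This interval contains none of $0$, $\frac12$, $1$. With this sigmoid, bounded voltages also keep each output at a distance of order at least $1/\lambda$ from $\{0,1\}$, so the rate $o(1/\lambda)$ fails.

The lower bounds on the gain use pairs of neurons that store one bit each. We call such a pair a *latch*.

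*Proposition 4.1:* Let

$$E=E_0+W\sum_l(z_l+z_l'-2z_lz_l'),$$

where $W\ge16$, $E_0$ does not involve the $z_l'$, and $|\partial E_0/\partial z_l|\le W/4$ on the cube. Let $\|\boldsymbol b\|\le1$ and $\lambda\ge1$. For any bits $\zeta_l$, the region where both voltages of each latch $l$ satisfy $(2\zeta_l-1)u>W/4$ is forward invariant. In this region, $|z_l-\zeta_l|\le\exp(-\lambda W/4)$.

*Proof:* Suppose $\zeta_l=1$. On the closure of the region, $2z_l'-1\ge\tanh2>3/4$. Hence, on the face $u_{z_l}=W/4$,

$$\dot u_{z_l}\ge-\frac W4+\frac{3W}4-\frac W4-1>0.$$

The other faces are treated in the same way. The last assertion follows from $g(-v)\le\exp(-v)$. ∎

*Example 4.3:* The bound (3.2) is sharp up to an absolute constant. Let $D\ge2$, and let $n$ be a multiple of $3D-1$. Form disjoint blocks, each having $D-1$ neurons $y_i$ and $D$ latches, with

$$E_0=\sum_{i=1}^{D-1}y_i\sum_{l=1}^D2^{-l}z_l,\qquad W=8D.$$

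Let $E$ be the sum over the blocks, and let $\boldsymbol b$ be uniform on $[0,1]^n$. Theorem 3.4 applies with this $D$, with $L=9D$, and with $\phi=1$.

Suppose the bias of some $y_i$ lies in $[c,\,c+(\ln\lambda)/\lambda]$, where $c=\sum_l2^{-l}\zeta_l$ for some bits $\zeta_l$. Start the latches of its block in the corresponding region. Then

$$\limsup_{t\to\infty}|\lambda u_{y_i}|\le\ln\lambda+\lambda\exp(-4\lambda)\le\ln(2\lambda).$$

The limit of $y_i$ is thus at distance at least $1/(1+2\lambda)>1/(4\lambda^2)$ from $\{0,1\}$. So the conclusion of Theorem 3.4 fails on an open set of initial conditions.

For each $y_i$, this event has probability $\min\{1,2^D(\ln\lambda)/\lambda\}$. There are at least $n/5$ such neurons, and the events are independent. The probability of failure is therefore at least

$$1-\exp\Big(-\frac{n2^D\ln\lambda}{5\lambda}\Big). \tag{4.1}$$

If $\lambda\ge2^D$, then $\ln(3\lambda LD^2)\le5\ln\lambda$. If $2\le\lambda\le2^D$, then (4.1) is at least $1/2$. Hence, for all $\lambda\ge2$, (4.1) is within an absolute constant factor of the smaller of $1$ and (3.2).

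*Example 4.4:* Even for integer-valued functions with small gradients, there may be no bias in $[-1,1]^n$ that makes a polynomial gain sufficient. Take neurons $y_1,\dots,y_k$, with indices modulo $k$. For $1\le m\le k-2$, put

$$q_{im}(\boldsymbol y)=\prod_{j=1}^{m+1}y_{i+j}+\prod_{j=1}^{m+1}(1-y_{i+j}).$$

This polynomial does not involve $y_i$ and takes values in $[0,1]$. Introduce one latch for each pair $(i,m)$, and let

$$E_0=\sum_i\Big[(2y_i-1)\sum_mz_{im}q_{im}(\boldsymbol y)-y_i\Big],\qquad W=16k.$$

Then $E$ is multilinear with integer coefficients, $n=2k^2-3k$, and every $|F_i|$ is $O(n)$. We claim that, for **every** $\boldsymbol b\in[-1,1]^n$ and every gain with

$$1\le\lambda\le(2^{k-5}/k^3)^{1/2}, \tag{4.2}$$

an open set of trajectories keeps all the $y_i$ in $[\frac14,\frac34]$ forever. The upper limit in (4.2) is $2^{\Omega(\sqrt n)}$.

To prove the claim, put $\rho=1/(k^3\lambda^2)$. Choose bits $\zeta_{im}$ so that $\sum_m2^{1-m}\zeta_{im}-1$ is within $2^{3-k}$ of the bias $b_{y_i}$. By (4.2), $2^{3-k}\le\rho/4$. Start the latches in the corresponding region. Replacing each $\zeta_{im}$ by $z_{im}$ then changes the sum by at most $2\exp(-4k\lambda)\le\rho/4$.

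At $\boldsymbol y=(\frac12,\dots,\frac12)$, the polynomial $q_{im}$ has value $2^{-m}$ and zero gradient. Its second partial derivatives are bounded by $2$ on the cube. With $s=\max_i|y_i-\frac12|$, it follows that

$$|q_{im}-2^{-m}|\le k^2s^2,\qquad|\partial_jq_{im}|\le2ks.$$

Differentiating $E_0$ now gives

$$\Big|\frac{\partial E}{\partial y_i}-\Big(\sum_m2^{1-m}z_{im}-1\Big)\Big|\le2k^3s^2+4k^3s^2.$$

If $|u_{y_i}|\le\rho$ for all $i$, then $s\le\lambda\rho/4$, and the right side is at most $3\rho/8$. Adding the three errors gives $|b_{y_i}-\partial E/\partial y_i|\le7\rho/8$. The conditions $|u_{y_i}|<\rho$, $i=1,\dots,k$, are therefore jointly preserved by the flow. They imply $s\le1/4$, which proves the claim.

## V. Connections to Learning in Potential Games

Consider a finite potential game in which player $i$ uses action $a$ with probability $x_{ia}$. Let $E$ be the negative of the expected potential, so that $E$ is affine in each player's mixed strategy. The logit equilibria are the interior critical points, on the product of simplices, of

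$$V_\lambda(\boldsymbol x)=E(\boldsymbol x)+\frac1\lambda\sum_{i,a}x_{ia}\ln x_{ia};$$

see [5]. With two actions per player, they are the equilibria of the unbiased logistic network with $\alpha_i=1$.

Swenson and Poor [11] show that the stable ones approach pure profiles in regular two-action games. The argument of Proposition 3.5 gives a conclusion for every finite potential game, with any number of actions.

*Proposition 5.1:* Let $\lambda_k\to\infty$, and let $\boldsymbol x^k$ be a logit equilibrium at which the Hessian of $V_{\lambda_k}$ along the product of simplices is positive semidefinite. If $\boldsymbol x^k\to\boldsymbol p$, then in $\boldsymbol p$ each player's strategy is uniform on its support.

*Proof:* For each player $j$, give the label $0$ to an action with $p_{j0}>0$, and eliminate $x_{j0}=1-\sum_{c\ne0}x_{jc}$. Suppose $p_{ia}>0$ with $a\ne0$. The polynomial $F=\partial E/\partial x_{ia}$ does not involve the variables of player $i$. Criticality gives

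$$\lambda_kF(\boldsymbol x^k)=-\ln(x_{ia}^k/x_{i0}^k). \tag{5.1}$$

The right side is bounded, so $F(\boldsymbol p)=0$.

The diagonal entries of the Hessian are $(1/x_{jc}^k+1/x_{j0}^k)/\lambda_k$. For $j\ne i$, its $(ia,jc)$ entry is $\partial F/\partial x_{jc}$. The $2\times2$ principal minors therefore give

$$\lambda_k\Big|\frac{\partial F}{\partial x_{jc}}(\boldsymbol x^k)\Big|\le\frac{C}{\sqrt{x_{jc}^k}},$$

with $C$ independent of $k$. Whether or not $p_{jc}$ is zero, $|x_{jc}^k-p_{jc}|/\sqrt{x_{jc}^k}\to0$. Proposition 2.3 now gives $\lambda_kF(\boldsymbol x^k)\to0$. By (5.1), $p_{ia}=p_{i0}$. ∎

## VI. Conclusions

For analytic light-tailed sigmoids, the high-gain limits of almost all trajectories of (1.1) have been described for all small biases at once. A small bias need not be generic. It only has to be large enough, relative to $1/\lambda$, to nearly saturate a disconnected neuron. For logistic neurons with unit time constants and a uniformly distributed bias, the worst-case probability of failure has matching upper and lower bounds in the parameter range of Example 4.3.

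Two questions remain. The threshold $\lambda_0$ of Theorem 3.1 comes from a compactness argument, and no explicit value is given here. Also, for integer-valued functions with polynomially bounded gradients, Theorem 3.4 shows that a gain of $2^{O(n)}$ suffices for most biases, while Example 4.4 shows that $2^{\Omega(\sqrt n)}$ can be necessary. The correct order between these bounds is not determined.

## Appendix: A Conjecture on Strict Local Minima

The theorems above do not assert that every local minimum can be reached. In [14, Appendix B] it is conjectured that, for every small bias with nonzero components, each connected component of the set of local minima of $E$ contains a strict local minimum of $E_{\boldsymbol b}$.

This fails for $E=x_2(1-2x_1)$. Its local minima are $(0,0)$ and $(1,1)$, and each forms a component by itself. Whenever $b_1>0$, we have $E_{\boldsymbol b}(1,0)=-b_1<0=E_{\boldsymbol b}(0,0)$, so $(0,0)$ is not a local minimum of $E_{\boldsymbol b}$.
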